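\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand\bR{\mathbb{R}}
\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\cK{\mathcal{K}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\tr{\operatorname{tr}}

\begin{document}

\title[Small ball probabilities with stable noise]{Small Ball Probabilities in Sobolev Spaces for the Heat Equation Driven by Symmetric Stable White Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With additive Gaussian white noise, the small ball probabilities of the heat equation in Sobolev spaces can be computed one Fourier mode at a time. With stable white noise, the modes are dependent. We consider $\dot u+(-\Delta)^ru=\dot Z$, $u(0)=0$, where $r>0$, $\Delta$ is the Dirichlet Laplacian in a bounded domain of $\bR^d$, and $\dot Z$ is symmetric $\alpha$-stable space-time white noise, $0<\alpha<2$. For every $\gamma>d/2-r$, we find the small ball rate in $L_2((0,T);H^{-\gamma})$, prove that the small ball constant exists, and bound it from above by an explicit expression. The bound is attained if and only if $\gamma=d$. In particular, the constant has a closed form at the phase transition.
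\end{abstract}

\maketitle

\section{Introduction}

A symmetric $\alpha$-stable random variable has much heavier tails than a Gaussian one, but the two look alike near zero: the square of either is below $\varepsilon$ with probability of order $\varepsilon^{1/2}$. For processes, the similarity disappears. A standard Brownian motion $w$ and a symmetric $\alpha$-stable L\'evy process $L$ satisfy
$$
\ln\bP\Big(\int_0^Tw^2dt\le\varepsilon\Big)\sim-\frac{T^2}{8}\,\varepsilon^{-1},\qquad
\ln\bP\Big(\int_0^TL^2dt\le\varepsilon\Big)\sim-\mathfrak C\,\varepsilon^{-\alpha/2}
$$
as $\varepsilon\to0$, and $\mathfrak C$ is defined through an eigenvalue problem; see \cite{DV,Shi}.

Lototsky \cite{Lot} extended the first relation to the equation $\dot u+\mathrm A^ru=\dot W$ in a bounded domain $G\subset\bR^d$, with an elliptic operator $\mathrm A$ and Gaussian space-time white noise $\dot W$. He measured $u$ in the Sobolev spaces $H^{-\gamma}$ and found a phase transition at $\gamma=d$. The computation depends on the independence of the Fourier coefficients of $u$. Later results on small balls for parabolic equations, such as \cite{AJM,Chen,HL,KKM}, also concern Gaussian noise.

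Much less is known about stable fields. For one-parameter fractional stable processes, Lifshits and Simon \cite{LS} prove existence of small ball constants by subadditivity. For general stable vectors, metric entropy gives bounds on the rate \cite{LL,ALL}. For the two-parameter stable sheet, the two bounds in \cite{ALL} contain different powers of the logarithm, $\alpha$ and $3\alpha/2$.

This paper asks what becomes of the phase diagram of \cite{Lot} when $\dot W$ is replaced by symmetric $\alpha$-stable white noise, $0<\alpha<2$. The drift is still diagonal, but every jump of the noise moves all the Fourier coefficients at once. When $-\mathrm A$ is the Dirichlet Laplacian, $r>0$, and $u(0)=0$, the answer is
$$
\ln\bP\Big(\int_0^T\|u(t)\|_{-\gamma}^2dt\le\varepsilon\Big)\sim
\begin{cases}
-\kappa\,\mathfrak C_\gamma\,\varepsilon^{-\alpha/2},&\gamma>d,\\[2pt]
-\mathfrak C_d\,\varepsilon^{-\alpha/2}|\ln\varepsilon|^\alpha,&\gamma=d,\\[2pt]
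-\kappa\,\mathfrak C_\gamma\,\varepsilon^{-\varpi},&\frac d2-r<\gamma<d.
\end{cases}
$$
The numbers $\varpi$ and $\mathfrak C_\gamma$ are explicit. The factor $\kappa$ is defined by a limit and lies strictly between $0$ and $1$. It does not depend on the drift when $\gamma>d$, and does not depend on the domain when $\gamma<d$. Theorem \ref{th:main} gives the precise statement.

The proof starts from a duality that goes back to \cite{DSY} and was applied to small balls of $L$ in \cite{Shi}. It turns the problem into one about $\int|Y|^\alpha$ for a Gaussian field $Y$. The constant $\mathfrak C_\gamma$ comes from the classical variational approximation of $|Y|^\alpha$ by a quadratic function. This approximation is exact when $\gamma=d$ because logarithmically many scales contribute equally, which makes the correlations weak. Weak correlations of this kind, combined with convexity, are also used in \cite{BNU} to find the small ball rate of the Brownian sheet in the uniform norm. Since $|Y|^\alpha$ is not convex for $\alpha<1$, we use convexity only for small potentials and reach $|Y|^\alpha$ by analytic continuation and a monotone coupling of point processes.

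We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$. The letters $c,C$ denote positive constants that can change from line to line. The letter $\zeta$ denotes a standard Gaussian variable or vector, and
$$
\mu_\alpha=\bE|\zeta|^\alpha=2^{\alpha/2}\pi^{-1/2}\,\Gamma\Big(\frac{\alpha+1}2\Big).
$$

\section{Background on small ball probabilities and stable noise}

We use de Bruijn's Tauberian theorem \cite[Theorem 4.12.9]{BGT} in the following form.

\begin{theorem}\label{th:taub}
Let $\cQ\ge0$ be a random variable such that $\Phi(q)=-\ln\bE e^{-q\cQ/2}$ varies regularly at infinity with index $\beta\in(0,1)$. If $q\to\infty$ and $\varepsilon\sim2\beta\Phi(q)/q$, then
$$
\ln\bP(\cQ\le\varepsilon)\sim-(1-\beta)\Phi(q).
$$
\end{theorem}

\begin{definition}
Symmetric $\alpha$-stable white noise on a finite measure space $(S,\nu)$ is a linear family of random variables $Z(f)$, $f\in L_\alpha(\nu)$, with
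$$
\bE e^{iZ(f)}=\exp\Big(-\int|f|^\alpha d\nu\Big).
$$
\end{definition}

For a non-negative trace class operator $B$ on $L_2(\nu)$, let $Y_B$ be a centered Gaussian element of $L_2(\nu)$ with covariance $B$, and put
$$
F(B)=F_\nu(B)=-\ln\bE\exp\Big(-\int|Y_B|^\alpha d\nu\Big).
$$

\begin{proposition}[cf. \cite{DSY}]\label{prop:dual}
If $B=\sum_jf_j\otimes f_j$ is of trace class, then
$$
\bE\exp\Big(-\frac12\sum_jZ(f_j)^2\Big)=e^{-F(B)}.
$$
\end{proposition}

\begin{proof}
For a finite sum, both sides equal $\bE\exp\big(iZ(\sum_j\zeta_jf_j)\big)$ with $\zeta$ independent of $Z$. The general case follows by bounded convergence, because $\sum_j\zeta_jf_j$ converges almost surely in $L_2(\nu)$.
\end{proof}

\begin{corollary}\label{cor:F}
For non-negative trace class operators $B,B'$ and every $\eta>0$,
\begin{gather}
F(B)\le F(B+B')\le F(B)+F(B'),\label{F1}\\
F(B)\le\eta\,\nu(S)+\tfrac12\ln\det\big(I+2\eta^{1-2/\alpha}B\big),\label{F2}\\
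|F(B)-F(B')|\le\nu(S)^{1-\alpha/2}\big(\tr|B-B'|\big)^{\alpha/2}.\label{F3}
\end{gather}
If $B$ and $B'$ are supported on disjoint subsets of $S$, then $F(B+B')=F(B)+F(B')$.
\end{corollary}

\begin{proof}
The first inequality in \eqref{F1} follows from Proposition \ref{prop:dual}. For the second, take $Y_B$ and $Y_{B'}$ independent. Both $Y_B\pm Y_{B'}$ have covariance $B+B'$. Average over the sign, and use convexity of the exponential together with
$$
\tfrac12\big(|x+x'|^\alpha+|x-x'|^\alpha\big)\le(x^2+x'^2)^{\alpha/2}\le|x|^\alpha+|x'|^\alpha.
$$
Inequality \eqref{F2} follows from $|x|^\alpha\le\eta+\eta^{1-2/\alpha}x^2$. Since $B\le B'+|B-B'|$, the left side of \eqref{F3} is at most $F(|B-B'|)$, and Jensen's and H\"older's inequalities give \eqref{F3}. The last statement follows from independence.
\end{proof}

The next result combines the Bakry--\'Emery criterion \cite{BE} with the theorem of Otto and Villani \cite{OV}.

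\begin{theorem}\label{th:OV}
Let $\bP_1$ and $\bP_2$ be probability measures on $\bR^J$ with smooth densities $e^{-U_1}$ and $e^{-U_2}$ and finite second moments. If $\nabla^2U_1\ge\frac12I$, then there is a coupling $(\zeta^{(1)},\zeta^{(2)})$ of $\bP_1$ and $\bP_2$ such that
$$
\bE|\zeta^{(1)}-\zeta^{(2)}|^2\le4\int|\nabla U_1-\nabla U_2|^2\,d\bP_2.
$$
\end{theorem}

\section{Stochastic Parabolic Equation with Stable Noise}

Let $G\subset\bR^d$ be a bounded domain, and let $\mathrm A=-\Delta$ with zero boundary conditions. Its eigenvalues are $\lambda_k$ and its orthonormal eigenfunctions are $\varphi_k$. For $f=\sum_kf_k\varphi_k$, the norm in $H^\gamma$ is given by $\|f\|_\gamma^2=\sum_k\lambda_k^\gamma f_k^2$. Put
$$
\mathfrak S=4\pi\big(\Gamma(1+d/2)/|G|\big)^{2/d}.
$$

We need two standard forms of Weyl's law. For $x\in G$, $h\in\bR^d$, and a continuous function $\psi$ with compact support in $[0,\infty)$,
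\begin{gather}
\sum_{\lambda_k\le\ell^2}\varphi_k^2(x)\le C\ell^d,\qquad\ell>0,\label{W1}\\
\lim_{\ell\to\infty}\ell^{-d}\sum_k\psi\Big(\frac{\sqrt{\lambda_k}}\ell\Big)\varphi_k(x)\varphi_k\Big(x+\frac h\ell\Big)=\int_{\bR^d}\psi(|\xi|)e^{i\xi\cdot h}\frac{d\xi}{(2\pi)^d}.\label{W2}
\end{gather}
Indeed, \eqref{W1} holds because the Dirichlet heat kernel is below the free one. For $\psi(y)=e^{-jy^2}$, \eqref{W2} says that the heat kernel does not feel the boundary \cite{Kac}. The general case follows by approximating $\psi(y)e^{y^2}$ uniformly by polynomials in $e^{-y^2}$. In particular, the sum in \eqref{W1} is $\sim|G|^{-1}\mathfrak S^{-d/2}\ell^d$.

Let $Z$ be symmetric $\alpha$-stable white noise on $S=(0,T)\times G$ with Lebesgue measure, and write $z=(t,x)$. The L\'evy processes $Z_k(t)=Z(1_{(0,t]}\varphi_k)$ are the Fourier coefficients of a process that we denote by $Z(t)$.

\begin{definition}
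For $r>0$, the solution of
\begin{equation}\label{PE}
\dot u(t)+\mathrm A^ru(t)=\dot Z(t),\quad0<t\le T,\qquad u(0)=0,
\end{equation}
is $u=\sum_ku_k\varphi_k$, where $u_k(t)=\int_0^te^{-\lambda_k^r(t-t')}dZ_k(t')$.
\end{definition}

Define
\begin{gather*}
\mathfrak M=\mu_\alpha\,(T|G|)^{1-\alpha/2},\qquad
\tau=\max\Big(\frac12,\frac{2r+d}{4r+2\gamma}\Big),\qquad
\frac1\varpi=\frac2\alpha+\frac1\tau-2,\\
c_\gamma=\begin{cases}
\displaystyle\frac T2\sum_k\lambda_k^{-\gamma/2},&\gamma>d,\\[12pt]
\displaystyle\frac{T\mathfrak S^{-d/2}}4\,\frac d{d+2r},&\gamma=d,\\[12pt]
\displaystyle\frac{T|G|}{2(2\pi)^d}\int_{\bR^d}\frac{|\xi|^{-2\gamma}\,d\xi}{\sqrt{|\xi|^{4r}+|\xi|^{-2\gamma}}},&\frac d2-r<\gamma<d.
\end{cases}
\end{gather*}

\begin{theorem}\label{th:main}
Let $0<\alpha<2$, $r>0$, and $\gamma>\frac d2-r$. As $\varepsilon\to0$,
\begin{equation}\label{main}
\ln\bP\Big(\int_0^T\|u(t)\|_{-\gamma}^2dt\le\varepsilon\Big)\sim
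\begin{cases}
-\kappa\,\mathfrak M\,c_\gamma^\alpha\,\varepsilon^{-\alpha/2},&\gamma>d,\\[6pt]
-\mathfrak M\,(\alpha c_d)^\alpha\,\varepsilon^{-\alpha/2}|\ln\varepsilon|^\alpha,&\gamma=d,\\[6pt]
-\dfrac\kappa{2\varpi}\big((\alpha\mathfrak M)^{2/\alpha}c_\gamma^{1/\tau}\big)^\varpi\varepsilon^{-\varpi},&\gamma<d,
\end{cases}
\end{equation}
where $0<\kappa<1$. If $\gamma>d$, then $\kappa$ depends only on $\alpha,\gamma,G$. If $\gamma<d$, then $\kappa$ depends only on $\alpha,\gamma,r,d$.

For $\gamma\ge d$, relation \eqref{main} also holds with $Z$ in place of $u$, with the same $\kappa$ and with $r=0$ in the formula for $c_d$.
\end{theorem}

The proof occupies Sections \ref{sec:cov}--\ref{sec:crit}. To treat both processes together, let $\theta_k=\lambda_k^r$ for $u$, and let $\theta_k=0$, $r=0$ for $Z$. Put $b_k=\lambda_k^{-\gamma/2}$, and denote by $\cQ$ the time integral in \eqref{main}.

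\subsection{The dual Gaussian field}\label{sec:cov}

Let $\mathcal I_k\chi(t)=\int_0^te^{-\theta_k(t-t')}\chi(t')dt'$. For a smooth orthonormal basis $\chi_j$ of $L_2(0,T)$, Parseval's identity gives
$$
\cQ=\sum_{k,j}Z\big(b_k\varphi_k\,\mathcal I_k^*\chi_j\big)^2.
$$
Time reversal turns $\mathcal I_k^*\mathcal I_k$ into $\mathcal I_k\mathcal I_k^*$ and preserves $F$. By Proposition \ref{prop:dual},
\begin{equation}\label{Phi}
\Phi(q):=-\ln\bE e^{-q\cQ/2}=F_{dz}(qK),\qquad K=\bigoplus_kb_k^2\,\mathcal I_k\mathcal I_k^*.
\end{equation}
The operator $K$ is of trace class because $\gamma>\frac d2-r$. Letting $q\to0$ shows that $\cQ<\infty$ almost surely.

Put $K_p=K(I+pK)^{-1}$. The operator $\mathcal I_k\mathcal I_k^*$ is the inverse of $-\partial_t^2+\theta_k^2$ with boundary conditions $\chi(0)=0$, $\chi'(T)+\theta_k\chi(T)=0$. Therefore $K_p$ has the kernel
$$
K_p(z,z')=\sum_kb_k^2\,g_k(t,t')\varphi_k(x)\varphi_k(x'),
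$$
where $g_k$ is symmetric and, for $t'\le t$,
\begin{gather*}
g_k(t,t')=\frac{e^{-A_k(t-t')}}{2A_k}\cdot\frac{(1-e^{-2A_kt'})(1+\beta_ke^{-2A_k(T-t)})}{1+\beta_ke^{-2A_kT}},\\
A_k=\sqrt{\theta_k^2+pb_k^2},\qquad\beta_k=\frac{A_k-\theta_k}{A_k+\theta_k}.
\end{gather*}
The second factor in $g_k$ is at most $2\min(1,2A_kT)$. It tends to $1$ as $A_k\to\infty$, uniformly for $t,t'$ in compact subsets of $(0,T)$. In particular,
\begin{equation}\label{gk}
0\le b_k^2g_k(t,t')\le C\min\big(b_kp^{-1/2},\,b_k^2\lambda_k^{-r}\big)\,e^{-\sqrt p\,b_k|t-t'|}.
\end{equation}

Let $\ell=p^{1/(4r+2\gamma)}$. For $\gamma\ne d$ and fixed $\delta>0$, we look at $K_{\delta p}$ near the diagonal. With $h=(h_0,h')$, define
$$
\cK_p(z,h)=p^{1-\tau}\times\begin{cases}
K_{\delta p}\big(z,(t+p^{-1/2}h_0,\,h')\big),\ h\in\bR\times G,&\gamma>d,\\[2pt]
K_{\delta p}\big(z,(t+\ell^{-2r}h_0,\,x+\ell^{-1}h')\big),\ h\in\bR^{1+d},&\gamma<d,
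\end{cases}
$$
and set $\cK_p=0$ if the second argument is outside $S$.

\begin{proposition}\label{prop:kernel}
As $p\to\infty$,
\begin{equation}\label{trace}
\tr K_p\sim\begin{cases}c_\gamma\,p^{\tau-1},&\gamma\ne d,\\c_d\,p^{-1/2}\ln p,&\gamma=d,\end{cases}
\qquad\sup_zK_p(z,z)\le C\tr K_p.
\end{equation}
If $\gamma=d$, then $K_p(z,z)\sim|S|^{-1}\tr K_p$ for every $z\in S$, and
\begin{equation}\label{L4}
\iint K_p^4\,dz\,dz'\le Cp^{-5/2}\ln p.
\end{equation}
If $\gamma\ne d$, then $\cK_p$ converges pointwise and in $L_2(dz\,dh)$ to
$$
\cK(z,h)=\begin{cases}
\displaystyle\sum_k\varphi_k(x)\varphi_k(h')\int_\bR\frac{e^{i\xi_0h_0}}{\delta+\lambda_k^\gamma\xi_0^2}\,\frac{d\xi_0}{2\pi},&\gamma>d,\\[14pt]
\displaystyle\int_{\bR^{1+d}}\frac{e^{i(\xi_0h_0+\xi\cdot h')}}{\delta+|\xi|^{2\gamma}(\xi_0^2+|\xi|^{4r})}\,\frac{d\xi_0\,d\xi}{(2\pi)^{1+d}},&\gamma<d.
\end{cases}
$$
\end{proposition}

\begin{proof}
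Let $\gamma>d$. By \eqref{W1}, $\sum_kb_k\varphi_k^2(x)\le C$. Hence $\cK_p$ is uniformly bounded, and it converges pointwise by \eqref{gk} and dominated convergence.

Let $\gamma<d$. Put $y=\sqrt{\lambda_k}/\ell$ and $A(y)=(y^{4r}+\delta y^{-2\gamma})^{1/2}$. In $\cK_p$, the coefficient of $\varphi_k(x)\varphi_k(x+h'/\ell)$ is
$$
\ell^{-d}\,\frac{y^{-2\gamma}e^{-A(y)|h_0|}}{2A(y)}\,\big(1+o(1)\big),
$$
uniformly for $y$ in compact subsets of $(0,\infty)$. By \eqref{W1} and \eqref{gk}, the terms with $2^j\le y<2^{j+1}$ contribute at most $C\min(2^{j(d-\gamma)},2^{j(d-2\gamma-2r)})$, which is summable over $j\in\mathbb Z$. Thus $\cK_p$ is uniformly bounded, and it converges pointwise by \eqref{W2}.

In both cases, integration over the diagonal gives
$$
p^{-\tau}\tr(pK_{\delta p})\to c_\gamma\delta^{\tau-1},
$$
and \eqref{trace} follows. These are convex functions of $\delta$, so their derivatives also converge. The derivative on the left is $-p^{-\tau}\tr(pK_{\delta p})^2=-\iint\cK_p^2$. The right side is the integral of $\cK$ over the diagonal, so its derivative is $-\iint\cK^2$ by Plancherel's theorem. Pointwise convergence and convergence of the norms imply convergence in $L_2$.

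Let $\gamma=d$. If $\sqrt{\lambda_k}\le\ell/\ln p$, then $A_k\sim\sqrt p\,b_k\to\infty$ uniformly in $k$. By Weyl's law and summation by parts, the contribution of these terms to $K_p(z,z)$ is asymptotic to
$$
\frac{\mathfrak S^{-d/2}\,d\ln\ell}{2|G|\sqrt p}=\frac{c_d\ln p}{|S|\sqrt p},
$$
and it is $O(p^{-1/2}\ln p)$ uniformly in $z$. By \eqref{W1} and \eqref{gk}, the terms with $\ell/\ln p<\sqrt{\lambda_k}\le\ell$ contribute $O(p^{-1/2}\ln\ln p)$, and the remaining ones contribute $O(\ell^{-d-2r})=O(p^{-1/2})$. This proves the statements about the diagonal.

For \eqref{L4}, fix $t,t'$ and consider the part of $K_p$ with $2^{-j-1}<b_k\le2^{-j}$. Its coefficients are at most
$$
m_j=Cp^{-1/2}2^{-j}\exp\big(-2^{-j-1}\sqrt p\,|t-t'|\big).
$$
By \eqref{W1}, its norm is at most $C2^jm_j$ in $L_\infty(G^2)$ and at most $C2^{j/2}m_j$ in $L_2(G^2)$, hence at most $C2^{3j/4}m_j$ in $L_4(G^2)$. The index $j$ is bounded from below, and summation gives
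$$
\|K_p(t,\cdot\,;t',\cdot)\|_{L_4(G^2)}\le Cp^{-1/2}\big(1+\sqrt p\,|t-t'|\big)^{-1/4}.
$$
It remains to integrate the fourth power in $t$ and $t'$.
\end{proof}

\subsection{Reduction to a free energy}

Define
$$
v=\frac{\tr K_p}{|S|},\qquad n=p\tr K_p,\qquad\nu(dz)=pv\,dz,\qquad a_0=\frac1{\alpha\mu_\alpha}.
$$
Then $\nu(S)=n$, and $n$ varies regularly in $p$ with index $\tau$. By Karamata's theorem,
\begin{equation}\label{det}
\ln\det(I+pK)=\int_0^p\tr K_{p'}\,dp'\sim n/\tau.
\end{equation}
For $\delta\ge0$, put
$$
f_{p,\delta}=\frac1nF_\nu\big(a_0^{2/\alpha}pK_{\delta p}\big),\qquad f_p=f_{p,0},\qquad f^*=\frac1\alpha+\frac1{2\tau}-\frac12.
$$
Thus $e^{-nf_{p,\delta}}=\bE\exp(-a_0\int|Y|^\alpha d\nu)$, where $Y$ is the Gaussian field with covariance function $K_{\delta p}/v$. By \eqref{F1}, $f_{p,\delta}\le f_p$. We will prove three statements.
\begin{itemize}
\item[(A)] If $\gamma\ne d$, then $f=\lim_{p\to\infty}f_p$ exists and depends only on the parameters listed for $\kappa$.
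\item[(B)] Always $\limsup f_p\le f^*$. If $\gamma\ne d$, then $0<f<f^*$.
\item[(C)] If $\gamma=d$, then $\liminf f_p\ge f^*$, so that $f=\lim f_p=f^*$.
\end{itemize}

These imply Theorem \ref{th:main}. Indeed, by \eqref{Phi}, $\Phi(q)=nf_p$ for $q=(a_0pv)^{2/\alpha}/v$. This $q$ is a continuous increasing function of $p$, regularly varying with index $2\tau f^*$. Hence $\Phi$ varies regularly with index $1/(2f^*)$, and Theorem \ref{th:taub} gives
$$
\ln\bP(\cQ\le\varepsilon)\sim-\frac f{f^*}\,\frac n{2\varpi}
\quad\text{for}\quad
\varepsilon\sim\frac f{f^*}\,\frac nq\sim\frac f{f^*}\,(\alpha\mathfrak M)^{2/\alpha}\,\tilde c^{\,1/\tau}n^{-1/\varpi}.
$$
Here $\tilde c=c_\gamma$ if $\gamma\ne d$, and $\tilde c=c_d\ln p\sim\alpha c_d|\ln\varepsilon|$ if $\gamma=d$. Eliminating $n$, we get \eqref{main} with $\kappa=(f/f^*)^{1+\varpi}$.

\subsection{Existence of the limit: proof of (A)}

We have $0\le pK-pK_{\delta p}\le\delta(pK)^2$. By \eqref{F1}, \eqref{F2}, and $1+y^2\le(1+y)^2$ for $y\ge0$,
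$$
0\le f_p-f_{p,\delta}\le\eta+n^{-1}\ln\det\big(I+C_\eta\sqrt\delta\,pK\big).
$$
By \eqref{det}, the right side tends to $\eta+(C_\eta\sqrt\delta)^\tau/\tau$. Since $\eta$ is arbitrary, it is enough to prove (A) for $f_{p,\delta}$ with fixed $\delta>0$.

We dilate $S$ to a set $S_p$ and divide the ambient space into cells of size $L$.
\begin{itemize}
\item If $\gamma>d$, then $S_p=(0,\sqrt p\,T)\times G$, and the cells are $(jL,(j+1)L)\times G$.
\item If $\gamma<d$, then $S_p=(0,\ell^{2r}T)\times\ell G$, and the cells are the cubes of the lattice $L\mathbb Z^{1+d}$.
\end{itemize}
In both cases $|S_p|=p^\tau|S|$, and the cells contained in $S_p$ fill a fraction of $S_p$ that tends to $1$. The dilation carries $pK_{\delta p}$ to an operator $B_p$ on $L_2(S_p)$, whose kernel in the variables $(z,h)$ is $\cK_p$. Moreover,
\begin{equation}\label{dil}
f_{p,\delta}=\frac{F_{dz}\big(a_0^{2/\alpha}e_p^{2/\alpha-1}B_p\big)}{e_p|S_p|},\qquad e_p=\frac n{|S_p|}\to e_\infty=\frac{c_\gamma}{|S|}.
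\end{equation}

The kernel $\cK$ defines a non-negative operator that commutes with translations in the dilated directions. Let $B^Q$ be its compression to a cell $Q$, and let $B_{p,L}=\bigoplus_{Q\subset S_p}B^Q$. For a fixed displacement, the proportion of pairs of points that are not in a common cell tends to $0$ as $p\to\infty$ and then $L\to\infty$. Proposition \ref{prop:kernel} and dominated convergence therefore give, for $D=B_p-B_{p,L}$,
\begin{equation}\label{HS}
\lim_{L\to\infty}\limsup_{p\to\infty}\frac{\tr D^2}n=0,\qquad\lim_{p\to\infty}\frac{\tr D}n=0.
\end{equation}

Next we pass to the trace norm. Since $D\le B_p$, the $j$-th positive eigenvalue $d_j$ of $D$ is at most the $j$-th eigenvalue $d_j'$ of $B_p$. For $\eta>0$,
$$
d_j\le\frac{d_j^2}\eta+\min(d_j',\eta)\le\frac{d_j^2}\eta+\frac{2d_j'}{1+d_j'/\eta}.
$$
The last terms add up to $2\tr(pK_{(\delta+1/\eta)p})\le(2+o(1))\eta^{1-\tau}n$. Since $\tr|D|=2\sum_jd_j-\tr D$, it follows from \eqref{HS} that
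$$
\lim_{L\to\infty}\limsup_{p\to\infty}n^{-1}\tr|D|=0.
$$
By \eqref{dil}, \eqref{F3}, and the additivity of $F$ over cells,
$$
\lim_{L\to\infty}\limsup_{p\to\infty}\bigg|f_{p,\delta}-\frac{F_{dz}\big(a_0^{2/\alpha}e_\infty^{2/\alpha-1}B^Q\big)}{e_\infty|Q|}\bigg|=0.
$$
The second term does not depend on $p$, so $\lim_pf_{p,\delta}$ exists. It is determined by $\alpha$, $e_\infty$, and $\cK$. These do not involve $T$ or $\theta_k$ if $\gamma>d$, and do not involve $T$ or $G$ if $\gamma<d$. This proves (A).

\subsection{The Gaussian bound: proof of (B)}\label{sec:B}

From now on we replace $K$ by a spectral truncation of finite rank $J=J(p)$, such that the discarded part of $pK$ has trace at most $1$. We keep $v$, $n$, and $\nu$ unchanged. By \eqref{F3}, this changes $f_{p,\delta}$ by $o(1)$, and \eqref{det} still holds.

For fixed $\delta>0$, the field with covariance function $\rho_\delta=K_{\delta p}/v$ can now be written as
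$$
Y(z)=y(z)\cdot\zeta,\qquad y(z)\in\bR^J,\qquad\int yy^\top d\nu\le\delta^{-1}I.
$$
The discarded part of $\rho_\delta$ is bounded, and its trace and its norm in $L_2(\nu\otimes\nu)$ are at most $1$. Proposition \ref{prop:kernel} thus gives
\begin{gather}
\rho_\delta(z,z)\le C,\qquad\int\rho_\delta^2(z,z')\,\nu(dz')\le\delta^{-1}\rho_\delta(z,z)\le C;\label{P1}\\
\rho_\delta(z,z)\to\delta^{-1/2}\text{ in measure},\quad\iint\rho_\delta^4\,d\nu\,d\nu=o(n),\quad\text{if }\gamma=d;\label{P2}\\
\iint\rho_\delta^4\,d\nu\,d\nu\asymp n\iint\cK_p^4\,dz\,dh\ge cn,\quad\text{if }\gamma\ne d.\label{P3}
\end{gather}
The integral in \eqref{P2} is $O(n/\ln^2p)$ by \eqref{L4}, and the last inequality in \eqref{P3} is Fatou's lemma.

In this subsection $\delta=1$ and $\sigma^2(z)=\rho_1(z,z)$, so that $\int\sigma^2d\nu\sim n$.

\emph{Positivity.} The variable $\int\min(Y^2,1)\,d\nu$ is at most $\int|Y|^\alpha d\nu$. It has mean at least $cn$ and is a $2\sqrt n$-Lipschitz function of $\zeta$. Gaussian concentration gives $f_p\ge f_{p,1}\ge ca-2a^2$ for all $a\in(0,a_0]$. Hence $\liminf f_p>0$.

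\emph{Upper bound.} Let $U(x)=a_0|x|^\alpha-x^2/2$. A Gaussian change of measure gives
\begin{equation}\label{tilt}
e^{-nf_p}=\det(I+pK)^{-1/2}\;\bE\exp\Big(-\int U(Y)\,d\nu\Big).
\end{equation}
By Jensen's inequality and \eqref{det},
$$
f_p\le\frac1{2\tau}-\frac12+\frac1{\alpha n}\int\sigma^\alpha d\nu+o(1)\le f^*+o(1).
$$

\emph{Strict inequality.} Let $\gamma\ne d$, and suppose that $f=f^*$. By the last display and the strict concavity of $x^{\alpha/2}$, $\sigma\to1$ in measure. Put $S'=\{\sigma\ge1/2\}$, so that $\nu(S\setminus S')=o(n)$.

We improve Jensen's bound by a nonlinear change of variables. Let
$$
\psi(x)=\sin(bx)-be^{-b^2/2}x,\qquad\phi(x)=\alpha|x|^{\alpha-1}\operatorname{sgn}x.
$$
Then $\bE\psi(\zeta)=\bE\psi'(\zeta)=0$. Since $\mu_{\alpha+2}=(\alpha+1)\mu_\alpha$,
$$
\chi(x):=e^{x^2/2}\,\bE\big[\phi(\zeta)\sin(x\zeta)\big]-\alpha\mu_\alpha x=\frac{\alpha(2-\alpha)\mu_\alpha}6\,x^3+O(x^5),\quad x\to0.
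$$
Standard Gaussian variables $\zeta,\zeta'$ with correlation $\varrho$ satisfy $\bE[\phi(\zeta)\psi(\zeta')]=e^{-b^2/2}\chi(b\varrho)$. We can therefore fix $b>0$ so small that
\begin{equation}\label{sign}
\varrho\,\bE[\phi(\zeta)\psi(\zeta')]\ge c\varrho^4,\qquad|\varrho|\le1.
\end{equation}

Define
$$
g(\zeta)=\int_{S'}\psi(Y/\sigma)\,y\,d\nu,\qquad\widetilde Y(z)=y(z)\cdot g(\zeta).
$$
The Jacobian matrix $\nabla g=\int_{S'}\sigma^{-1}\psi'(Y/\sigma)\,yy^\top d\nu$ has mean zero, operator norm at most $C$, and trace norm at most $Cn$. Also $\bE g=0$ and $\bE|g|^2\le Cn$. Integration by parts gives $\bE[\zeta\cdot g]=0$ and $\bE[Y(z)\widetilde Y(z)]=0$. Finally, $\widetilde Y(z)$ is a centered $C$-Lipschitz function of $\zeta$, so each of its moments is bounded uniformly in $z$ and $p$.

For small $\eta>0$, the map $\zeta\mapsto\zeta-\eta g(\zeta)$ is a diffeomorphism of $\bR^J$. Substituting it and applying Jensen's inequality, we get
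\begin{align*}
-\ln\bE e^{-\int U(Y)d\nu}
&\le\bE\Big[\int U(Y-\eta\widetilde Y)\,d\nu+\frac{\eta^2}2|g|^2-\ln\det(I-\eta\nabla g)\Big]\\
&\le a_0\int\bE|Y-\eta\widetilde Y|^\alpha d\nu-\frac12\int\sigma^2d\nu+C\eta^2n.
\end{align*}
The set $S\setminus S'$ contributes $o(n)$. On $S'$ we use $|1+x|^\alpha\le1+\alpha x+C|x|^{1+\alpha/2}$, $x\in\bR$, which gives
$$
|Y-\eta\widetilde Y|^\alpha\le|Y|^\alpha-\eta\,\phi(Y)\widetilde Y+C|Y|^{\alpha/2-1}|\eta\widetilde Y|^{1+\alpha/2}.
$$
By H\"older's inequality, the last term has mean at most $C\eta^{1+\alpha/2}$. By \eqref{sign}, \eqref{P1}, and \eqref{P3},
$$
\int_{S'}\bE[\phi(Y)\widetilde Y]\,d\nu\ge c\iint_{S'\times S'}\rho_1^4\,d\nu\,d\nu\ge cn-C\nu(S\setminus S').
$$
Now \eqref{tilt} yields $f\le f^*-c\eta+C\eta^{1+\alpha/2}$, a contradiction for small $\eta$. This proves (B).

\subsection{The critical exponent: proof of (C)}\label{sec:crit}

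Let $\gamma=d$, fix $\delta>0$, and let $Y=y\cdot\zeta$ have covariance function $\rho_\delta$. For a function $V\ge0$, let $\bP_V$ be the probability measure on $\bR^J$ with density proportional to
$$
\exp\Big(-\frac{|\zeta|^2}2-\int V(y\cdot\zeta)\,d\nu\Big).
$$
Below, $\Lambda$ and $\Pi$ are finite measures with compact support in $(0,\infty)$ that do not depend on $p$, and
$$
V_\Lambda(x)=\int\big(1-e^{-wx^2/2}\big)\Lambda(dw).
$$
For a finite set $\omega\subset S\times(0,\infty)$, put
$$
H(\omega)=\sum_{(z,w)\in\omega}w\,y(z)y(z)^\top,\qquad R(z,\omega)=y(z)^\top\big(I+H(\omega)\big)^{-1}y(z).
$$
By \eqref{P1}, $0\le R\le C$.

If $\omega$ is a Poisson process with intensity $\nu\otimes\Lambda$, then the mean of $e^{-\zeta^\top H(\omega)\zeta/2}$ over $\omega$ is $\exp(-\int V_\Lambda(Y)d\nu)$. Let $\pi_\Lambda$ be the law with density proportional to $\det(I+H(\omega))^{-1/2}$ with respect to this Poisson law. It follows that $\bP_{V_\Lambda}$ is the mixture, over $\omega$ with law $\pi_\Lambda$, of the centered Gaussian laws with covariance $(I+H(\omega))^{-1}$. In particular,
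\begin{equation}\label{mix}
\text{under }\bP_{V_\Lambda},\ Y(z)\text{ is conditionally Gaussian with variance }R(z,\omega).
\end{equation}
Our aim is a lower bound on $R$. In probabilistic statements about $R$ and $Y(z)$, the point $z$ is uniform in $S$ and independent of everything else. All limits are as $p\to\infty$.

\begin{lemma}\label{lem:weak}
Suppose that $\int w\,\Lambda(dw)\le\delta/2$, and that $s>0$ satisfies $s^{-2}=\delta+m$, where $m=\int w(1+ws)^{-3/2}\Lambda(dw)$. Then $R\to s$ in probability under $\pi_\Lambda$.
\end{lemma}

\begin{proof}
Since $|V_\Lambda''|\le\delta/2$, Theorem \ref{th:OV} applies with $\bP_1=\bP_{V_\Lambda}$. Take $\bP_2=\bP_V$ with $V(x)=mx^2/2$. Under $\bP_2$, the field $Y$ is Gaussian with covariance function $\rho=\rho_{\delta+m}$, and $\rho(z,z)\to s$ in measure by \eqref{P2}. With $\psi(x)=V_\Lambda'(x)-mx$, the integral in Theorem \ref{th:OV} is
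$$
\mathcal J=\iint\rho_\delta(z,z')\;\bE_2\big[\psi(Y(z))\psi(Y(z'))\big]\,d\nu\,d\nu.
$$

The definition of $m$ says that $\bE\psi'(\sqrt s\,\zeta)=0$. Hence $e(z)=\bE_2\psi'(Y(z))$ is bounded and tends to $0$ in measure. For a centered Gaussian pair $(Y,Y')$ with fixed variances, the $j$-th derivative of $\bE[\psi(Y)\psi(Y')]$ with respect to the covariance is $\bE[\psi^{(j)}(Y)\psi^{(j)}(Y')]$. As $\psi$ is odd and $\psi''$ is bounded, Taylor's formula gives
$$
\big|\bE_2\big[\psi(Y(z))\psi(Y(z'))\big]\big|\le|e(z)e(z')\rho(z,z')|+C\rho^2(z,z').
$$
By the Cauchy--Schwarz inequality, \eqref{P1}, and \eqref{P2},
$$
\mathcal J\le C\sqrt n\,\Big(\int e^2d\nu+\iint\rho^4\,d\nu\,d\nu\Big)^{1/2}=o(n).
$$
The coupling from Theorem \ref{th:OV} therefore satisfies
$$
\frac1n\,\bE\int\big(y\cdot\zeta^{(1)}-y\cdot\zeta^{(2)}\big)^2d\nu\le\frac{4\mathcal J}{\delta n}\to0.
$$
So, under $\bP_1$, $Y(z)$ converges in law to $\sqrt s\,\zeta$. By \eqref{mix}, $\bE e^{-x^2R/2}\to e^{-x^2s/2}$ for all real $x$, which proves the lemma.
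\end{proof}

The next lemma has no smallness assumption.

\begin{lemma}\label{lem:coup}
Let $s\ge0$ and $\Pi(dw)=(1+ws)^{-1/2}\Lambda(dw)$. One can couple $\omega$ with law $\pi_\Lambda$ and a Poisson process $\omega'$ with intensity $\nu\otimes\Pi$ so that, for either choice of sign,
$$
\bE\big(R(z,\omega')-R(z,\omega)\big)_\pm\le C\,\bE\big(s-R(z,\omega)\big)_\pm+o(1).
$$
\end{lemma}

\begin{proof}
Adding a point $(z,w)$ to $\omega$ multiplies $\det(I+H)^{-1/2}$ by $(1+wR(z,\omega))^{-1/2}$. By detailed balance, $\pi_\Lambda$ is invariant for the following birth-and-death process; cf. \cite{Pre}. Points are proposed at rate $\nu\otimes\Lambda$, are accepted with probability $(1+wR(z,\omega))^{-1/2}$, and die at rate $1$. With acceptance probability $(1+ws)^{-1/2}$, the invariant law is that of $\omega'$.

Start both processes in equilibrium. Use the same proposals, the same uniform variables for acceptance, and the same lifetimes. Observe them at a time so large that the expected number of surviving initial points is at most $1$. The function $R\mapsto(1+wR)^{-1/2}$ is decreasing with Lipschitz constant $w/2$, so stationarity gives
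$$
\bE\,\#(\omega\setminus\omega')\le1+Cn\,\bE(s-R)_+,\qquad
\bE\,\#(\omega'\setminus\omega)\le1+Cn\,\bE(s-R)_-.
$$

Adding one point decreases $(I+H)^{-1}$ by a non-negative matrix of rank at most one and norm at most $1$. Hence it decreases $R(z,\cdot)$ for every $z$, and it decreases $\int R\,d\nu$ by at most $1/\delta$. Consequently,
$$
\int\big(R(z,\omega')-R(z,\omega)\big)_+d\nu\le\int\big(R(z,\omega')-R(z,\omega\cup\omega')\big)d\nu\le\frac{\#(\omega\setminus\omega')}\delta.
$$
The same holds with $\omega$ and $\omega'$ exchanged. Divide by $n$ and take expectations.
\end{proof}

Let $s(\Pi)$ be the unique positive root of
\begin{equation}\label{MP}
\frac1s=\delta s+\int\frac{ws}{1+ws}\,\Pi(dw).
\end{equation}
This is the Marchenko--Pastur equation \cite{MP} for the matrix $H$. We derive it from the two lemmas above.

\begin{lemma}\label{lem:MP}
If $\omega'$ is a Poisson process with intensity $\nu\otimes\Pi$, then $R(z,\omega')\to s(\Pi)$ in probability.
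\end{lemma}

\begin{proof}
For $\vartheta>0$, let $\Pi_\vartheta$ be the image of $\Pi$ under $w\mapsto\vartheta w$, and put
$$
s_\vartheta=s(\Pi_\vartheta)\le\delta^{-1/2},\qquad R_\vartheta=y(z)^\top\big(I+\vartheta H(\omega')\big)^{-1}y(z).
$$
For small $\vartheta$, Lemma \ref{lem:weak} applies to $s=s_\vartheta$ and $\Lambda(dw)=(1+ws_\vartheta)^{1/2}\Pi_\vartheta(dw)$. Lemma \ref{lem:coup} then shows that $R_\vartheta\to s_\vartheta$ in probability for such $\vartheta$.

The functions $\bE R_\vartheta$ and $\bE R_\vartheta^2$ are analytic in the half-plane $\operatorname{Re}\vartheta>0$ and bounded there uniformly in $p$. By Vitali's theorem, they converge in the whole half-plane to analytic functions. The limits equal $s_\vartheta$ and $s_\vartheta^2$ for small $\vartheta>0$. By the implicit function theorem, $s_\vartheta$ is real-analytic on $(0,\infty)$. Hence $\bE R_1\to s_1$ and $\bE R_1^2\to s_1^2$.
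\end{proof}

We can now prove (C). Let $\Lambda_\infty(dw)=cw^{-1-\alpha/2}dw$, with $c$ chosen so that $V_{\Lambda_\infty}(x)=|x|^\alpha$. Differentiating $\bE V_{\Lambda_\infty}(\sqrt s\,\zeta)=\mu_\alpha s^{\alpha/2}$ gives
\begin{equation}\label{levy}
\int\frac{ws}{(1+ws)^{3/2}}\,\Lambda_\infty(dw)=\frac{s^{\alpha/2}}{a_0}.
\end{equation}
Let $\Lambda_M$ be the restriction of $\Lambda_\infty$ to $[1/M,M]$, and let $V_M=V_{\Lambda_M}\le|x|^\alpha$.

Fix $a\in(0,a_0]$ and take $\Lambda=a\Lambda_M$. Consider any sequence $p\to\infty$ along which the law of $R$ under $\pi_\Lambda$ converges, and let $s$ be the smallest point of the support of the limit. Then $\bE(s-R)_+\to0$. By Lemma \ref{lem:coup} with the plus sign and Lemma \ref{lem:MP},
$$
s\ge s(\Pi)>0,\qquad\text{where }\Pi(dw)=(1+ws)^{-1/2}\Lambda(dw).
$$
For this fixed $\Pi$, the left side of \eqref{MP} is decreasing and the right side is increasing. Together with \eqref{levy}, this gives
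$$
\frac1s\le\delta s+\int\frac{ws}{(1+ws)^{3/2}}\,\Lambda(dw)\le\delta s+\frac a{a_0}\,s^{\alpha/2}.
$$
Thus $s\ge s_\delta(a)$, where $s_\delta(a)$ is the positive root of $1/s=\delta s+(a/a_0)s^{\alpha/2}$.

Put $\phi_p(a)=-n^{-1}\ln\bE\exp(-a\int V_M(Y)d\nu)$. By \eqref{mix}, $\phi_p'(a)=\bE V_M(\sqrt R\,\zeta)$, with $\zeta$ independent of $R$. Since $V_M$ increases with $|x|$,
$$
\liminf_{p\to\infty}\phi_p'(a)\ge\bE V_M\big(\sqrt{s_\delta(a)}\,\zeta\big).
$$
We have $f_p\ge f_{p,\delta}\ge\phi_p(a_0)=\int_0^{a_0}\phi_p'(a)\,da$. Apply Fatou's lemma, and then let $M\to\infty$ and $\delta\to0$. As $s_\delta(a)$ increases to $(a/a_0)^{-2/(2+\alpha)}$, monotone convergence gives
$$
\liminf_{p\to\infty}f_p\ge\mu_\alpha\int_0^{a_0}\Big(\frac a{a_0}\Big)^{-\alpha/(2+\alpha)}da=\frac1\alpha+\frac12=f^*.
$$
This proves (C), and with it Theorem \ref{th:main}. \qed

\subsection{Comparison with Gaussian noise, and an example}

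The phase transition stays at $\gamma=d$ for every $\alpha$. Below it,
$$
\varpi=\frac\alpha2\cdot\frac{2r+d}{2r+d-\alpha(d-\gamma)}.
$$
As $\gamma$ decreases to $\frac d2-r$, the Gaussian rate tends to infinity, whereas $\varpi$ tends to the finite limit $\alpha/(2-\alpha)$.

If $\alpha=2$, then $\dot Z=\sqrt2\,\dot W$ and $U=0$ in \eqref{tilt}, so \eqref{main} holds with $\kappa=1$. For $\gamma\ne d$ this agrees with the general formulas of \cite{Lot}. For $\gamma=d$, our constant is four times the one in the March 2016 version of \cite{Lot}. The reason is that Theorem 2.2 there omits a factor coming from $\ln p\sim|\ln\varepsilon|/(1-\tau)$.

As an example, consider $u_t=u_{xx}+\dot Z$ on $(0,\pi)$, so that $d=r=\mathfrak S=1$. With $\gamma=0$, there is a $\mathfrak C_\alpha\in(0,\infty)$, depending only on $\alpha$, such that
$$
\ln\bP\Big(\int_0^T\!\!\int_0^\pi u^2\,dx\,dt\le\varepsilon\Big)\sim-\mathfrak C_\alpha T^{1+\varpi}\varepsilon^{-\varpi},\qquad\varpi=\frac{3\alpha}{6-2\alpha}.
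$$
With $\gamma=1$ and Cauchy noise, $\alpha=1$,
$$
\ln\bP\Big(\int_0^T\|u(t)\|_{-1}^2dt\le\varepsilon\Big)\sim-\frac{\sqrt2}{12}\,T^{3/2}\,\varepsilon^{-1/2}|\ln\varepsilon|.
$$

\section{Further Directions}

\subsection{Other symmetric L\'evy noises}

Only the small jumps matter. The next result covers, for example, suitably normalized symmetric truncated and tempered stable noises.

\begin{proposition}
Let $Z$ be a symmetric L\'evy white noise, $\bE e^{iZ(f)}=\exp(-\int\Psi(f)dz)$, with $\Psi(x)\sim|x|^\alpha$ as $|x|\to\infty$ for some $\alpha\in(0,2)$. Then Theorem \ref{th:main} holds with the same constants.
\end{proposition}

\begin{proof}
For $\eta\in(0,1)$,
$$
(1-\eta)^{\alpha/2}|x|^\alpha-C_\eta\le\Psi(x)\le(1+\eta)^{\alpha/2}|x|^\alpha+C_\eta.
$$
By the proof of Proposition \ref{prop:dual}, $-\ln\bE e^{-q\cQ/2}$ lies between $\Phi((1-\eta)q)-C_\eta|S|$ and $\Phi((1+\eta)q)+C_\eta|S|$, with $\Phi$ from \eqref{Phi}. Since $\Phi$ varies regularly, this quantity is $\sim\Phi(q)$, and Theorem \ref{th:taub} applies.
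\end{proof}

\subsection{The stable sheet}

\begin{proposition}
Let $0<\alpha<2$, and let $\mathcal Z(t,x)=Z(1_{(0,t]\times(0,x]})$ be the symmetric $\alpha$-stable sheet on $[0,1]^2$. Then
$$
\ln\bP\Big(\int_0^1\!\!\int_0^1\mathcal Z^2\,dx\,dt\le\varepsilon\Big)\sim-\mu_\alpha\Big(\frac\alpha{4\pi}\Big)^\alpha\varepsilon^{-\alpha/2}|\ln\varepsilon|^\alpha,\qquad\varepsilon\to0.
$$
\end{proposition}

\begin{proof}
Take $T=1$ and $G=(0,1)$, so that $\mathfrak S=\pi^2$. The cosine expansion in $x$ gives
$$
\int_0^1\mathcal Z^2(t,x)\,dx=\|Z(t)\|_{-1}^2+Z\big(1_{(0,t]}\cdot(1-x)\big)^2.
$$
The second term adds to $K$ in \eqref{Phi} an operator $K'$ with eigenvalues $O(j^{-2})$. By \eqref{F2} with $\eta=q^{\alpha/(\alpha+2)}$, we have $F(qK')=O(q^{\alpha/(\alpha+2)})$. On the other hand, $\Phi(q)\asymp n\asymp(q\ln^2q)^{\alpha/(\alpha+2)}$. By \eqref{F1}, $F(qK+qK')\sim\Phi(q)$. The result is therefore the same as in Theorem \ref{th:main} for $Z$ with $\gamma=d=1$.
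\end{proof}

For $\alpha=2$, after accounting for the variance $2$, this formula gives Cs\'aki's constant $1/(8\pi^2)$ for the Brownian sheet \cite{Cs}.

\subsection{Open questions}

We have no closed form for $\kappa$, and we have not proved that $\kappa\to1$ as $\gamma\to d$. Skewed noise is also not covered: the exponent in the dual Gaussian integral becomes complex, and the proof of Corollary \ref{cor:F} no longer applies.

\section{Summary}

For equation \eqref{PE} with the Dirichlet Laplacian and symmetric $\alpha$-stable white noise, $0<\alpha<2$, the small ball constant in $L_2((0,T);H^{-\gamma})$ exists for every $\gamma>\frac d2-r$. If $\gamma>d$, the rate is that of a scalar stable process and the constant does not depend on the drift. If $\gamma<d$, the rate is larger but stays below $\alpha/(2-\alpha)$, and the constant depends on $T$ and $G$ only through $T|G|$. In both ranges, the Gaussian variational approximation gives the correct rate but too large a constant. At $\gamma=d$, and only there, it also gives the correct constant.

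\end{document}
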